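# Optimal amortized complexity of inference in quantum kernel methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a trained quantum kernel model $f(x)=\sum_{i=1}^N\alpha_ik(x,x_i)=\operatorname{Tr}[\mathcal M\rho(x)]$ once, to precision $\varepsilon$, takes $\Theta(\|\alpha\|_1/\varepsilon)$ queries in the worst case. We determine the cost per prediction on a long stream of inputs, and show that it depends on whether the model is stored in bits or in qubits. With quantum memory, the cost is $\tilde\Theta(\|\mathcal M\|_\infty/\varepsilon)$ feature-map calls for every model, preparation included. For some models this is polylogarithmic in $N$, while even an exponentially large classical memory leaves a cost of $\Omega(N)$.

For classifiers with margin $\gamma$ we find a memory threshold. Below about $\gamma^{-2}$ qubits, a prediction needs $\Omega(\gamma^{-2})$ calls. Above it, $\tilde O(\gamma^{-1})$ calls suffice, also for online training. With classical memory and batches of $T$ inputs, the optimal cost per prediction is $\tilde\Theta(\gamma^{-2}/\sqrt T+\gamma^{-1})$. We also prove gate bounds that match up to logarithms and factors of the register size, without quantum random-access memory. Our main construction stores the model in a bosonic field, where all predictions are commuting observables.

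## 1 Introduction

A kernel model consults its training set for every prediction, which is a standard objection to deploying quantum kernels [2]. Gil-Fuster, Shin, Jerbi, Eisert and Kramer [1] showed that one prediction takes $\Theta(\|\alpha\|_1/\varepsilon)$ queries, where a query may address the training set in superposition. Their best gate count is $\tilde O(G\|\alpha\|_{2/3}/\varepsilon)$ for a feature map with $G$ gates. They leave open both gate lower bounds and gate costs sublinear in $N$, and they consider surrogate models unavailable for black-box feature maps.

In deployment, the model is fixed and test inputs keep arriving. The lower bound of [1] does not address this situation, since it uses one training point and allows no preprocessing. We ask what a prediction costs when work can be shared, and obtain three answers.

1. **The intrinsic query cost is the operator norm.** Every model has a reusable quantum surrogate of polynomial size that needs $\tilde O(\|\mathcal M\|_\infty/\varepsilon)$ calls per prediction. This is optimal for each model (Theorems 3 and 6).
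2. **The training set also leaves the gate count.** In large enough batches, a prediction takes $\tilde O((G+n)\|\mathcal M\|_2/\varepsilon)$ gates for an $n$-qubit feature map (Theorem 5). For a margin-$\gamma$ classifier with $\gamma^{-2}$ equally weighted support vectors and $n\le G$, the bound $G\gamma^{-3}$ of [1] becomes $G\gamma^{-1}$.
3. **The savings require qubits or batches.** When inputs arrive one at a time, no classical surrogate beats $\|\alpha\|_1/\varepsilon$ in the worst case, however long it takes to build. For margin classifiers we determine how many qubits, or how large a batch, are needed (Theorems 7 and 8, Corollary 9).

## 2 Preliminaries

### 2.1 Problem set-up and notation

An $n$-qubit circuit $U(x)$ prepares $|\phi(x)\rangle=U(x)|0\rangle$. We write $\rho(x)=|\phi(x)\rangle\langle\phi(x)|$ and $k(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]$. A *model* consists of $N$ training circuits and a vector $\alpha\in\mathbb R^N$. It defines

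$$\mathcal M=\sum_{i=1}^N\alpha_i\rho(x_i),\qquad f(x)=\operatorname{Tr}[\mathcal M\rho(x)].$$

The Hilbert–Schmidt norm $\|\mathcal M\|_2$ equals the norm of $f$ in the reproducing kernel Hilbert space.

**Definition 1 (Norms).** Algorithms are given numbers $A\ge B\ge W\ge1$ with

$$\|\alpha\|_1\le A\varepsilon,\qquad\|\mathcal M\|_2\le B\varepsilon,\qquad\|\mathcal M\|_\infty\le W\varepsilon .$$

A *margin-$\gamma$ model* has $N,A=O(\gamma^{-2})$ and $B=O(\gamma^{-1})$.

The last definition reflects the usual normalization. A hard-margin support vector machine has $\|\alpha\|_1=\|\mathcal M\|_2^2=\gamma^{-2}$ and needs only constant precision. The margin perceptron attains a third of its margin with at most $3\gamma^{-2}$ support vectors.

**Definition 2 (Problem set-up).** A stream of $R$ test inputs is fixed in advance and revealed in batches of size $T$. The algorithm must estimate $f$ to precision $\varepsilon$ on each batch before it sees the next. Between batches it keeps $C$ bits and $S$ qubits. Its memory is *classical* if $S=0$. Workspace within a batch is unrestricted. The *cost per prediction* is the worst-case expected total cost divided by $R$.

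Our algorithms start with empty memory, pay for all preparation, and answer the entire stream correctly with probability $1-\delta$. Our lower bounds require only that each answer be correct with probability $2/3$. They also grant, for free, an initial memory that depends arbitrarily on the full matrices of the training circuits.

**Definition 3 (Access model).** A *call* applies $U(x)$, its complex conjugate $\overline{U(x)}$, or the inverse of either, possibly controlled. The input $x$ is classically specified, and is a training input or a test input that has already arrived. All remaining operations are two-qubit gates and measurements.

Conjugate calls are not part of the model of [1]. They cost $G$ gates, since one conjugates each gate of $U(x)$. Our algorithms never use a unit-cost *training-set oracle* $\sum_iU(x_i)\otimes|i\rangle\langle i|$. Our lower bounds allow it, except where stated.

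The notation $\tilde O$ hides polylogarithmic factors in $n,N,A,R$ and $1/\delta$. From now on we rescale so that $\varepsilon=1$.

### 2.2 Kernels as field operators

The vectors $\Phi(x)=|\phi(x)\rangle\otimes\overline{|\phi(x)\rangle}$ satisfy $\langle\Phi(x)|\Phi(x')\rangle=k(x,x')$. Hence $f(x)=\langle\Phi(x)|w\rangle$ for the weight vector $w=\sum_i\alpha_i\Phi(x_i)$, and $\|w\|=\|\mathcal M\|_2$.

On the bosonic Fock space over $\mathbb C^{4^n}$, with $[a(u),a^\dagger(v)]=\langle u|v\rangle$, define

$$D(v)=e^{a^\dagger(v)-a(v)},\qquad X(x)=a^\dagger(\Phi(x))+a(\Phi(x)).$$

We call the particles photons. The commutation relations give

$$D(u)D(v)=e^{-i\operatorname{Im}\langle u|v\rangle}D(u+v),\qquad D(sw)^\dagger X(x)D(sw)=X(x)+2sf(x)\tag{1}$$

for real $s$. Because the kernel is real, **all the operators $X(x)$ commute**. In the vacuum, each has a standard normal distribution. The field is simulated on ordinary qubits.

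### 2.3 Related work

Nakayama et al. [2] construct surrogates by diagonalizing $\mathcal M$ and optimizing a circuit numerically. Huggins and McClean [3] study precomputed quantum states that are consumed on use, for example by density matrix exponentiation [4]. We charge for preparation, so our states must survive many uses.

The closest technique is Sinha's shadow tomography algorithm [5], which reuses copies of a state through weak measurements. Our operator-norm algorithm adopts its measurement scheme and back-action analysis. There, each observable is applied to every copy. Our addition is to make the number of calls essentially independent of the number of copies. See [6] for later work on efficient shadow tomography, and [7] for reusable readout with the help of a Hamiltonian.

Gradient methods [8, 9] estimate $T$ expectation values with a $\sqrt T$ overhead in state preparations, but put the same overhead on each observable. Our batch algorithm avoids this second overhead.

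Quantum memory is known to save *space* in learning [10, 11]. Here it saves *time* against a much larger classical memory. We remove classical advice by concentration of measure, following Aaronson and Kuperberg [12]. In their separation the quantum advice is hard to prepare, whereas ours must repay its preparation cost.

We also use back-action evasion [13], coherent-state encodings [14], sorting networks for parallel queries [15], phase-space loops [16], and standard lower-bound methods [17–19].

## 3 Results

There are two design choices: what is kept between batches, and how large the batches are. We construct a reusable model in Section 3.1, count calls in Section 3.2 and gates in Section 3.3, and give lower bounds in Section 3.4.

### 3.1 Existence and implementation of a reusable model

We store $f$ as the coherent state $D(sw)|\mathrm{vac}\rangle$. Both writing and reading are then displacements.

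> **Algorithm 1 (Field memory).** Start in the vacuum.
>
> - **Update$(x,c)$**, which sets $f\leftarrow f+c\,k(\cdot,x)$ for real $c$: apply $D(sc\,\Phi(x))$.
> - **Evaluate$(x)$**: run phase estimation on $Z(x)=X(x)/2s$, using $e^{i\tau Z(x)}=D(i\tau\Phi(x)/2s)$.

By Eq. (1), $Z(x)$ equals $f(x)$ plus noise of size $1/2s$. Measuring it does not disturb any other prediction, although it slowly adds photons. The next lemma implements displacements efficiently while the photon number is bounded.

**Lemma 1 (Fast displacement).** *Let $\bar P$ be a power of two. The field has an encoding in $\tilde O(n\bar P)$ qubits with the following property. For any $m\le\bar P$ inputs $x_j$ and complex coefficients $|c_j|\le\bar P^{-1/2}$, one can apply $D(\sum_jc_j\Phi(x_j))$ using $\tilde O(1)$ calls per input and $\tilde O(n\bar P)$ other gates. The error is inverse polynomial, of any chosen degree, on all states with at most $\bar P$ photons. Each $c_j$ may be proportional to the value of a quantum control register of logarithmic size.*

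*Proof sketch.* We spread the field over $\bar P$ cells with few photons each, and simulate the displacement in all cells in parallel. The cells request inputs in superposition, but very few request the same one. A sorting network therefore serves all requests with a few calls per input. Details are in Appendix B.1. ∎

**Theorem 2 (Field memory).** *Let $P=B^2+B\sqrt R$. Algorithm 1 runs on $\tilde O(nP)$ qubits and answers $R$ evaluations to precision $1$, with total failure probability $\delta$. The evaluation inputs must be fixed in advance. The updates may depend on earlier answers, provided that $\|w\|\le B$ holds while these answers are accurate. The costs are as follows.*

- *Evaluate$(x)$ makes $\tilde O(B)$ calls and Update$(x,c)$ makes $\tilde O(1+|c|P/B)$ calls, all at the input $x$.*
- *A block of evaluations, or of updates, that makes $Q$ calls uses $\tilde O(n(P+Q))$ other gates.*

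*Here $\tilde O$ also hides logarithms of $B$ and of the number of updates.*

The proof is in Appendix B.2.

### 3.2 Algorithms and query complexity

**Theorem 3 (Query complexity of amortized inference).** *Let $P=B^2+A+\sqrt{NB}$. The following costs are achievable.*

| Strategy | Qubits kept | Calls per prediction | Stream length |
|---|---|---|---|
| (a) Closed loop | $0$ | $\tilde O(N/T+A/\sqrt T+B)$ | any |
| (b) Field memory | $\tilde O(nP)$ | $\tilde O(B)$ | $R\ge(P/B)^2$ |
| (c) Copy memory | $\tilde O(nA^4/W)$ | $\tilde O(W)$ | $R\ge A^4/W^2$ |

*Strategies (b) and (c) work for every $T$, including $T=1$. Strategy (c) needs no conjugate calls. It also applies to mixed feature states when $U(x)$ prepares a purification of $\rho(x)$.*

*Proof sketch.* Strategy (b) reloads the field memory periodically. Strategy (a) uses a weaker field and moves it around a closed loop, which cancels the vacuum noise. Strategy (c) stores copies of training states. An average of swaps with these copies acts like $\mathcal M$, so it can be amplified by a factor of order $A/W$ without any calls. Full proofs are in Appendix C. ∎

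Since the field memory accepts updates, it also speeds up training, a possibility raised in [1].

**Corollary 4 (Online training).** *Consider a labelled stream that is separable with margin $\gamma$, where each label is revealed after the prediction. With probability $1-\delta$, a kernel perceptron on $\tilde O(n\gamma^{-2})$ qubits makes at most $3\gamma^{-2}$ mistakes, using $\tilde O(\gamma^{-1})$ calls per example on average.*

*Proof.* Predict the sign of the estimate $\hat f(x)$, and run Update$(x,y)$ if $y\hat f(x)\le0$. In that case $yf(x)\le1$, so $\|w\|^2$ grows by at most $3$, while the overlap of $w$ with the unit separator grows by at least $\gamma$. As in Novikoff's argument [20], there are at most $3\gamma^{-2}$ updates and $\|w\|\le B:=3/\gamma$.

Apply Theorem 2 in epochs of $\lceil B^2\rceil$ examples, and replay the past updates at the start of each epoch. An epoch costs $\tilde O(B^3)$ calls. ∎

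### 3.3 Resource estimates

**Theorem 5 (Number of gates for amortized inference).** *Besides their calls, strategies (a) and (b) use*

$$\tilde O\big(n(N/T+A/\sqrt T+B)\big)\qquad\text{and}\qquad\tilde O\big(n(P/T+B)\big)$$

*gates per prediction, respectively. Strategy (c) uses polynomially many.*

This is proved together with Theorem 3. For large $T$, both (a) and (b) use $\tilde O((G+n)B)$ gates per prediction in total.

**Remark (Practical guidelines).** For a margin-$\gamma$ model, the cost $(G+n)/\gamma$ is reached at batch size $\gamma^{-2}$ with classical memory, and at batch size $\gamma^{-1}$ with quantum memory. For single inputs, (b) costs about $G/\gamma+n/\gamma^2$, so it helps most when $G\gg n$. Strategy (c) is of interest when calls dominate the cost and $W\ll B$.

### 3.4 Matching lower bounds

The following theorems are proved in Appendix D. The constants $c,B_0>0$ are universal.

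**Theorem 6 (Every model).** *Fix any model with $N<2^n$ and $\|\mathcal M\|_\infty\ge3$. Every algorithm needs $\Omega(\|\mathcal M\|_\infty)$ calls per prediction on some test circuits, whatever its memory and batch size.*

Thus strategy (c) is query-optimal for each such model, up to logarithms.

**Theorem 7 (Memory and batch size).** *Let $B_0\le B\le A\le B^2$ and $R+(C+1)B^6\le c\,2^n$. Consider an algorithm that is correct for all models with two training points and norm bounds $A$ and $B$.*

1. *If $S=0$, it needs $\Omega(A/\sqrt T+B)$ calls per prediction.*
2. *If $T=1$ and $S\le cB^2$, it needs $\Omega(A)$ calls per prediction.*
3. *Let $S$ be arbitrary, and suppose that the circuit for each batch is determined by the classical memory. If it uses $q$ calls and $g$ other operations per prediction, then $nq+g=\Omega(A/T+B)$.*

*Proof sketch.* The model hides a random direction $h$, and the test inputs ask for the signs of its coordinates in a random frame of size $\Theta(B^2)$. Concentration of measure makes classical memory useless. For part 2, we simulate all calls to earlier circuits using an auxiliary state of low entropy. Together with the memory, this state is a random access code for the signs. ∎

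For $A=B^2$, part 2 and Theorem 3(b) locate a threshold. A memory of $cB^2$ qubits gives no polynomial saving, and one larger by a factor $\tilde O(n)$ gives the full quadratic saving.

The proof also covers learners that see past labels. Under the same condition on $n$, with $B=\Theta(1/\gamma)$, consider a learner that keeps $c\gamma^{-2}$ qubits and makes at most $c\gamma^{-2}$ calls on each example. On some stream with margin $\gamma$, it errs on at least 40% of the examples in expectation. Corollary 4 therefore needs its quantum memory.

**Theorem 8 (Exponential separation).** *Let $T=1$, let $N$ be even, and let $(C+1)N^2\le c\,2^n$. There are models with $A=2N$ and $W=2$ on which every algorithm with classical memory needs $\Omega(N)$ calls per prediction, or $\Omega(\sqrt N)$ queries with the training-set oracle.*

On these models, Theorem 3(c) makes only polylogarithmically many calls per prediction. Combining Theorems 3 and 5–7 also gives the following.

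**Corollary 9 (Margin classifiers).** *The worst-case cost per prediction for margin-$\gamma$ models on long streams is as follows.*

| Memory | Calls | Calls plus other gates |
|---|---|---|
| Classical | $\tilde\Theta(\gamma^{-2}/\sqrt T+\gamma^{-1})$ | $\tilde\Theta(\gamma^{-2}/\sqrt T+\gamma^{-1})$ |
| Quantum | $\tilde\Theta(\gamma^{-1})$ | $\tilde\Theta(\gamma^{-2}/T+\gamma^{-1})$ |

*The lower bounds hold under the conditions of Theorem 7. The last column suppresses factors of $n$, which can be taken logarithmic in $R$, $C$ and $1/\gamma$ in the hard instances.*

## 4 Discussion

The norm $\|\alpha\|_1$ describes how a model is written down, while $\|\mathcal M\|_2$ and $\|\mathcal M\|_\infty$ depend only on its observable. For margin classifiers stored classically and queried one input at a time, the first norm sets the cost. Quantum memory or batching removes this dependence.

Our lower bounds are black-box statements. As in [1], the hard circuits have exponential size, and a structured feature map may admit shortcuts. The gate bound in Theorem 7(3) does not cover circuits whose wiring depends on measurements made within the batch. Our algorithms assume noiseless memory and test inputs that do not depend on earlier answers.

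We leave open how much memory is needed to reduce the cost from $B$ calls to $W$ calls. We also do not know whether the gate counts of Theorem 5 require conjugate calls.

## References

[1] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert, M. J. Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214.

[2] A. Nakayama, H. Morisaki, K. Mitarai, H. Ueda, K. Fujii. Explicit quantum surrogates for quantum kernel models. arXiv:2408.03000.

[3] W. J. Huggins, J. R. McClean. Accelerating quantum algorithms with precomputation. arXiv:2305.09638.

[4] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. Nat. Phys. 10, 631 (2014).

[5] P. Sinha. Dimension independent and computationally efficient shadow tomography. arXiv:2411.01420.

[6] The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.

[7] C.-F. Chen, R. King. Catalytic tomography of ground states. arXiv:2512.10247.

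[8] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 050501 (2005).

[9] W. J. Huggins et al. Nearly optimal quantum algorithm for estimating multiple expectation values. Phys. Rev. Lett. 129, 240501 (2022).

[10] H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

[11] Exponential predictive advantage of qubits over bits. arXiv:2612.47071.

[12] S. Aaronson, G. Kuperberg. Quantum versus classical proofs and advice. Theory Comput. 3, 129 (2007).

[13] C. M. Caves et al. On the measurement of a weak classical force coupled to a quantum-mechanical oscillator. Rev. Mod. Phys. 52, 341 (1980).

[14] J. M. Arrazola, N. Lütkenhaus. Quantum communication with coherent states and linear optics. Phys. Rev. A 90, 042335 (2014).

[15] R. Beals et al. Efficient distributed quantum computing. Proc. R. Soc. A 469, 20120686 (2013).

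[16] A. Sørensen, K. Mølmer. Entanglement and quantum computation with ions in thermal motion. Phys. Rev. A 62, 022311 (2000).

[17] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1510 (1997).

[18] A. Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci. 64, 750 (2002).

[19] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS (1999).

[20] A. Novikoff. On convergence proofs on perceptrons. Symp. Math. Theory of Automata (1962).

[21] R. Cleve, A. Ekert, C. Macchiavello, M. Mosca. Quantum algorithms revisited. Proc. R. Soc. A 454, 339 (1998).

[22] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.

[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679 (1994).

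[24] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press (2019).

---

# Supplementary Material

## A Toolbox

Let the integer $\ell$ be a large constant multiple of the logarithm of the parameters hidden by $\tilde O$. A quantity is *negligible* if it is at most $2^{-\Omega(\ell)}$ times a polynomial in these parameters.

For each algorithm we analyze an ideal process, and show that each implemented step has negligible error on the ideal state. There are polynomially many steps, so the total error is below $\delta$.

**Fact A.1 (Phase estimation [21]).** Let $Z$ be self-adjoint and $b\ge1$. A *pointer* is a uniform superposition of $\Theta(b)$ values $\tau$, spaced by $1/b$ and symmetric about zero, so that $|\tau|=O(1)$. Apply $e^{i\tau Z}$ and measure the pointer in the Fourier basis. A spectral value of $Z$ in $[-b,b]$ is recovered to within $1/2$ with probability at least $8/\pi^2$.

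We always use $\ell$ pointers and take the median. If a pointer is discarded, the system undergoes $e^{i\tau Z}$ for a uniformly random $\tau$.

**Fact A.2 (Block-encodings [22, Theorems 58 and 30]).** Suppose that $H/\nu$ is block-encoded, with $H$ Hermitian.

1. One can implement $e^{itH}$ with negligible error using $O(\nu|t|+\ell)$ applications of the encoding, its inverse, or their controlled versions. The remaining gates touch the ancillas of the encoding only through the projector onto their initial state.
2. For $\mu\le\nu/4$, one can block-encode $\tilde H/2\mu$ with $O(\ell\nu/\mu)$ applications. Here $\tilde H$ is a real polynomial in $H$ that agrees with $H$, up to negligible error, on the spectral subspace $|H|\le\mu$.

**Fact A.3 (Vector Azuma inequality [23]).** Hilbert-space martingale differences with $\|d_j\|\le b_j$ satisfy

$$\Pr\Big[\max_k\big\|\textstyle\sum_{j\le k}d_j\big\|\ge r\Big]\le2\exp\Big(-r^2\big/2\textstyle\sum_jb_j^2\Big).$$

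**Fact A.4 (Concentration [24]).** A $\lambda$-Lipschitz function on the unit sphere of $\mathbb R^d$, or on $SO(d)$ with the Hilbert–Schmidt metric, is subgaussian with variance proxy $O(\lambda^2/d)$. Hence any $2^C$ such functions satisfy

$$\mathbb E\max_uF_u\le\max_u\mathbb EF_u+O\big(\lambda\sqrt{C/d}\big).$$

**Lemma A.5 (Photon number).** *Let $p\ge1$ be an integer, let $\psi$ be a unit vector with at most $p$ photons, and let $\|v\|^2\le p$. Then $D(v)\psi$ is within $2^{-p}$ of a vector with at most $128p$ photons. Truncating the generator of $D(v)$ at $128p$ photons changes $D(v)\psi$ by at most $2^{1-p}$.*

*Proof.* Put $Y=a^\dagger(v)-a(v)$ and $k=127p$. On states with at most $r$ photons, $Y$ has norm at most $2\|v\|\sqrt{r+1}$. The Taylor remainder after $k$ terms is therefore at most

$$\frac{\|Y^k\psi\|}{k!}\le\Big(\frac{2e\sqrt{128}}{127}\Big)^k\le2^{-p}.$$

The truncated generator has the same first $k$ powers on $\psi$, and so the same Taylor polynomial and remainder bound. ∎

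## B The field memory

### B.1 Proof of Lemma 1

*Step 1: Cells.* Encode the field in $\bar P$ copies of Fock space, called cells, through the one-photon isometry $u\mapsto(u,\dots,u)/\sqrt{\bar P}$. Then $D(v)$ becomes $D(v/\sqrt{\bar P})^{\otimes\bar P}$. For $v=\sum_jc_j\Phi(x_j)$ we have $\|v/\sqrt{\bar P}\|\le1$.

Each photon lands in a uniformly random cell. With at most $\bar P$ photons, some cell holds more than $\ell$ of them with probability at most $\bar P/\ell!$. By Lemma A.5, truncating every cell at $128\ell$ photons causes negligible error.

*Step 2: One cell.* A cell consists of a counter and $128\ell$ slots of $2n$ qubits. A $k$-photon state is a symmetric state of the first $k$ slots, with the other slots set to zero. On such states, the truncated operator $a^\dagger(\Phi(x_j))$ equals

$$E_j=\sum_{k<128\ell}\frac{|k+1\rangle\langle k|}{\sqrt{k+1}}\otimes\sum_{i\le k+1}\mathrm{SWAP}_{i,k+1}\,\big(|\Phi(x_j)\rangle\langle0|\big)_{k+1},$$

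and $a(\Phi(x_j))$ equals $E_j^\dagger$. Pad the list to length $\bar P$ with zero coefficients, and put $z_j=\sqrt{\bar P}c_j$, so that $|z_j|\le1$. Each cell must undergo $e^Y$, where

$$Y=\frac1{\bar P}\sum_{j\le\bar P}Y_j,\qquad Y_j=z_jE_j-\bar z_jE_j^\dagger .$$

Each $Y_j$ is a sum of $O(\ell^2)$ explicit contractions. It has a block-encoding $V_j$ with a common normalization $O(\ell^2)$, using $\tilde O(1)$ calls at $x_j$ and $\tilde O(n)$ gates. Padded entries need no calls.

Give each cell an index register in the uniform state $|+\rangle$. Then $\mathrm{SEL}=\sum_j|j\rangle\langle j|\otimes V_j$ block-encodes $Y$. By Fact A.2, $e^Y$ is implemented in $q=\mathrm{poly}(\ell)$ steps. Each step is either block diagonal in the index, or of the form $I+|+\rangle\langle+|\otimes E$ with $\|E\|\le2$.

*Step 3: Few cells share an index.* Run these circuits in parallel. The control registers are only read, so we may fix their values. Let $V$ be an initial segment of the circuit for one cell, viewed as an isometry on that cell.

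Initially $\|\,|j\rangle\langle j|V\|=\bar P^{-1/2}$. Steps of the first kind preserve this norm, and steps of the second kind add at most $2\bar P^{-1/2}$. So it never exceeds $(2q+1)\bar P^{-1/2}$.

Operator norms multiply under tensor products. Hence, even for entangled cells, the probability that some index is held by $t$ cells is at most

$$\bar P\binom{\bar P}{t}\Big(\frac{(2q+1)^2}{\bar P}\Big)^t\le\bar P\Big(\frac{e(2q+1)^2}{t}\Big)^t.$$

This is negligible for $t=6(2q+1)^2+\ell$.

*Step 4: Routing.* It now suffices to implement $\mathrm{SEL}^{\otimes\bar P}$ when each index occurs at most $t$ times. Treat each cell with its ancillas as a record, and add $t$ dummy records for every index.

Sort the records by index, placing real records before dummies. Mark the first $t$ records of each index, by comparing each record with the one $t$ places earlier. Sort again, placing marked records first and ordering them by index. The $j$-th group of $t$ positions now contains all real records with index $j$.

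Apply $V_j$ at these fixed positions, controlled on the record being real. The sorting keys are unchanged, so both sorts can be reversed. Reversible sorting networks [15] need $\tilde O(n\bar P)$ gates and qubits. Inverse and controlled steps are handled in the same way. Each $V_j$ is used $O(qt)=\tilde O(1)$ times in total. ∎

### B.2 Proof of Theorem 2

For a large constant $\kappa$, set

$$p=\lceil\kappa\ell(B^2+B\sqrt R)\rceil,\qquad s=\sqrt p/B.$$

Let $\bar P$ be the least power of two that is at least $128^2p$. Use pointers with range $b=B+1$.

*Cost.* Split each displacement into equal pieces with coefficients at most $\bar P^{-1/2}$. An update needs $\lceil s|c|\sqrt{\bar P}\rceil=O(1+|c|p/B)$ pieces, and a pointer needs $O(1+\sqrt{\bar P}/s)=O(B)$ pieces.

Within a block, the coefficients are all real or all imaginary, so the pieces compose without phases by Eq. (1). Apply Lemma 1 to consecutive groups of at most $\bar P$ pieces. This gives the stated costs.

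*Accuracy of the ideal process.* Write the field state as $D(sw)\psi$, where $w$ is the current weight vector. By Eq. (1), an update leaves $\psi$ unchanged, and a pointer acts on $\psi$ as $e^{i\tau(Z(x)+f(x))}$.

The $R$ operators $Z(x)$ commute with all these actions, so we may regard them as measured at the start, when $\psi$ is the vacuum. Each is normal with variance $1/4s^2\le1/4\kappa\ell$. All therefore lie in $[-1/2,1/2]$, except with negligible probability. By Fact A.1, every answer is then within $1$ of $f(x)$, except with negligible probability.

*Photon number.* We must check the hypothesis of Lemma 1 at the start of each group. For a fixed history, the factor $e^{i\tau f(x)}$ acts only on the pointer. Averaged over all outcomes, $\psi$ is therefore a mixture of states $D(i\xi)|\mathrm{vac}\rangle$. Here $\xi$ lies on a polygonal path with at most $R\ell$ independent, mean-zero increments $\tau\Phi(x)/2s$. By Fact A.3, except with negligible probability,

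$$\|\xi\|^2=O(R\ell^2/s^2)=O(R\ell^2B^2/p)\le p.\tag{2}$$

Lemma A.5 shows that $\psi$ has at most $128p$ photons, up to negligible error. By convexity, $\|sw\|^2\le p$ also holds partway through an update. A second application of Lemma A.5 bounds the photon number of $D(sw)\psi$ by $128^2p\le\bar P$, again up to negligible error. ∎

## C Inference algorithms: proofs of Theorems 3 and 5

Partial sums of $\sum_i\alpha_i\Phi(x_i)$ can be much longer than $w$. A random order avoids this problem.

**Lemma C.1 (Loading).** *For any $r\ge1$, one can write $w$ as a sequence of at most $N+A\sqrt r$ updates with $\sum_j|c_j|\le A$. Except with negligible probability, all partial sums have norm at most*

$$B'=B+O\Big(\sqrt{\ell A/\sqrt r}\Big).$$

*Proof.* Split $\alpha_i$ into $\lceil|\alpha_i|\sqrt r\rceil$ equal parts, giving terms $c_j\Phi_j$ with $\sum_jc_j^2\le A/\sqrt r$. Order the terms by independent uniform times $t_j\in[0,1]$. The partial sum that ends with term $j$ is

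$$t_jw+(1-t_j)c_j\Phi_j+\sum_{l\ne j}\big(\mathbf 1[t_l<t_j]-t_j\big)c_l\Phi_l .$$

Condition on $t_j$, apply Fact A.3 to the last sum, and take a union bound over $j$. ∎

### C.1 Closed loop

Apply Lemma C.1 with $r=T$. Set $p=\lceil\kappa\ell B'\sqrt T\rceil$ and $s=\sqrt p/B'$, and choose $\bar P$ as in Appendix B.2. Prepare $\ell$ pointers for each input of the batch, and let $\xi=\sum\tau\Phi(x)/2s$, summed over all pointers. By Eq. (1),

$$D(-i\xi)D(-sw)D(i\xi)D(sw)=\exp\Big(i\sum\tau f(x)\Big).$$

After these four displacements, the pointers yield all $T$ predictions, and the field can be discarded.

Implement $D(sw)$ in the order given by Lemma C.1 and $D(i\xi)$ pointer by pointer. Implement their inverses in reverse order. For fixed pointer values, every intermediate state is $D(sw')D(i\xi')|\mathrm{vac}\rangle$ up to a phase, with $\|sw'\|^2\le p$. Equation (2), with $T$ and $B'$ in place of $R$ and $B$, gives $\|\xi'\|^2\le p$ except with negligible probability. So Lemmas A.5 and 1 apply.

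Since $s\sqrt{\bar P}=\tilde O(\sqrt T)$, the number of pieces is $\tilde O(N+A\sqrt T+TB')$. Moreover,

$$T(B'-B)=\tilde O\Big(\sqrt{T\cdot A\sqrt T}\Big)=\tilde O(T+A\sqrt T).$$

The batch therefore takes $\tilde O(N+A\sqrt T+BT)$ calls. As $\bar P=\tilde O(TB')$, the bound on other gates is larger by a factor $\tilde O(n)$. ∎

### C.2 Field memory

Work in epochs of $r=\lceil(P/B)^2\rceil$ predictions. At the start of each epoch, load a new memory using Lemma C.1. Since $\sqrt r\ge A/B$, we have $B'=\tilde O(B)$. Theorem 2 then applies with size parameter $B'^2+B'\sqrt r=\tilde O(P)$.

Using $N\le P^2/B$ and $A\le P$, the number of calls for loading is

$$\tilde O(N+A\sqrt r+AP/B)=\tilde O(P^2/B)=\tilde O(rB).$$

The evaluations take $\tilde O(rB)$ more calls. An epoch meets at most $r/T+2$ batches, and $P\le rB$. It therefore uses $\tilde O(nr(P/T+B))$ other gates. Dividing by $r$ gives both claims. ∎

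### C.3 Copy memory

Let $\Lambda=\|\alpha\|_1$. Work in epochs of $r=\lceil A^4/W^2\rceil$ predictions. At the start of an epoch, prepare $m=\lceil\kappa\ell A^2\sqrt r\rceil$ cells, each in the state

$$\sum_i\frac{|\alpha_i|}{\Lambda}\,\rho(x_i)\otimes|\operatorname{sign}\alpha_i\rangle\langle\operatorname{sign}\alpha_i| ,$$

where the sign is stored as an eigenvalue of $\sigma^z$. This takes $m=\tilde O(rW)$ calls. For the analysis, let $\chi$ be a purification of one cell. With an additional register $0$, define

$$H=\frac\Lambda m\sum_{l=1}^m\sigma^z_l\,\mathrm{SWAP}_{0l},\qquad F(x)=\langle\phi(x)|_0\,H\,|\phi(x)\rangle_0=\frac\Lambda m\sum_{l=1}^m\big(\rho(x)\otimes\sigma^z\big)_l .$$

For mixed feature states, $\phi(x)$ is the purification and the swaps act on its system part. The ideal algorithm runs phase estimation on $F(x)$ with range $b=A$.

*Step 1: Back-action.* This step follows [5]. After discarding earlier pointers, the memory is a mixture of product states $\chi'^{\otimes m}$. Each pointer multiplies $\chi'$ by $\exp(i\tau\Lambda\,\rho(x)\otimes\sigma^z/m)$.

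The resulting increment has norm at most $\vartheta=O(A/m)$. Since $\tau$ is symmetric, its conditional mean has norm at most $\vartheta^2$. By Fact A.3, except with negligible probability,

$$\|\chi'-\chi\|\le r\ell\vartheta^2+O(\vartheta\ell\sqrt r)\le\frac1{8A}$$

throughout the epoch, including during each coupling.

The operator $\mathcal M'=\Lambda\langle\chi'|\sigma^z\,\mathrm{SWAP}|\chi'\rangle$ on register $0$ is then within $1/4$ of $\mathcal M$ in operator norm. By Hoeffding's inequality, a measurement of $F(x)$ lands within $1/4$ of $\operatorname{Tr}[\mathcal M'\rho(x)]$, except with negligible probability. Phase estimation adds at most $1/2$, so the ideal answers are accurate.

*Step 2: $H$ is small on these states.* Let $\Pi_l$ project cell $l$ onto $\chi'$, and call a cell *excited* if it is orthogonal to $\chi'$. Write $H=\mathcal M'+\frac\Lambda m\sum_l\Delta_l$, where $\Delta_l=\sigma^z_l\mathrm{SWAP}_{0l}-\mathcal M'/\Lambda$. Then $\|\Delta_l\|\le2$ and $\Pi_l\Delta_l\Pi_l=0$, so

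$$\Delta_l=\Delta_l\Pi_l^\perp+\Pi_l^\perp\Delta_l\Pi_l .$$

For unit vectors $\psi,\psi'$ with at most $\ell$ excited cells, Cauchy–Schwarz gives

$$\Big|\langle\psi'|\sum_l\Delta_l|\psi\rangle\Big|\le2\sum_l\big(\|\Pi_l^\perp\psi\|+\|\Pi_l^\perp\psi'\|\big)\le4\sqrt{m\ell}.$$

Each application of $H$ excites at most one more cell. For $\Psi=\phi(x)\otimes\chi'^{\otimes m}$, it follows that

$$\|H^\ell\Psi\|\le\Big(W+\tfrac14+4A\sqrt{\ell/m}\Big)^\ell\le(2W)^\ell .$$

The component of $\Psi$ with $|H|>4W$ therefore has norm at most $2^{-\ell}$.

*Step 3: Implementation.* The operator $H/16A$ has a block-encoding that makes no calls. Fact A.2 with $\mu=4W$ gives a block-encoding of $\tilde H/8W$, still without calls. By Step 2, $\|(\tilde H-H)\Psi\|$ is negligible.

Two calls at $x$ now block-encode $\tilde F/8W$, where $\tilde F=\langle\phi(x)|\tilde H|\phi(x)\rangle$. Treating the bits of the pointer one at a time, we implement $e^{i\tau\tilde F}$ with $\tilde O(W)$ calls. By Duhamel's formula,

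$$\big\|(e^{i\tau\tilde F}-e^{i\tau F})\chi'^{\otimes m}\big\|\le|\tau|\max_{0\le u\le1}\big\|(\tilde H-H)\big(\phi(x)\otimes e^{iu\tau F}\chi'^{\otimes m}\big)\big\| .$$

The states on the right are product states covered by Steps 1 and 2, so the error is negligible. The memory has $\tilde O(nA^4/W)$ qubits, and all circuits have polynomial size. ∎

## D Matching lower bounds: proofs

We repeatedly stop an algorithm once it exceeds 20 times its expected cost. By Markov's inequality, a success probability of $2/3$ then remains above $0.6$.

### D.1 Proof of Theorem 6

Let $|u\rangle$ and $|v\rangle$ be eigenvectors for the largest and smallest eigenvalues of $\mathcal M$, and let $\omega$ be the difference of these eigenvalues. Since $\mathcal M$ is singular, $\omega\ge\|\mathcal M\|_\infty\ge3$. Choose $\beta\le\pi/4$ with $\omega\sin2\beta=3$.

Give each test input the state $\cos(\pi/4\pm\beta)|u\rangle+\sin(\pi/4\pm\beta)|v\rangle$, with independent random signs. Prepare it by a fixed circuit for $|u\rangle$ followed by a rotation in this plane.

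The two possible values of $f$ differ by $3$, so a correct answer reveals the sign. The two possible circuits differ by at most $2\beta=O(1/\omega)$ in operator norm, and no other circuit depends on this sign. By the hybrid argument [17], $\Omega(\omega)$ calls at this input are needed in expectation. Summing over the inputs proves the claim. ∎

### D.2 One batch

For a real vector $v\perp|0\rangle$, let $J_v=|v\rangle\langle0|-|0\rangle\langle v|$. This operator is linear in $v$ and has norm $\|v\|$. All circuits below are real, so conjugate calls add nothing.

Let $\mathcal V\perp|0\rangle$ be a real subspace of dimension $d\ge L\ge T$. Draw Haar-random orthonormal vectors $e_1,\dots,e_L\in\mathcal V$ and uniform signs $z_1,\dots,z_L$, and put

$$h=L^{-1/2}\sum_{l=1}^Lz_le_l.\tag{3}$$

The *test circuits* are $\exp(\frac\pi4J_{e_t})$ for $t\le T$. The *background circuits* are any finite family $\exp(K_i+\theta_iJ_h)$, with fixed real antisymmetric $K_i$ and fixed $|\theta_i|\le\theta\le1$.

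**Lemma D.1.** *There is a constant $c_1>0$ with the following property. An algorithm receives $C$ bits and $S$ qubits that depend on $(e,z)$ only through $h$. It makes at most $Q$ calls to the above circuits, possibly in superposition, where $Q^2C\le c_1d$. Suppose that it guesses $z_1,\dots,z_T$ with average accuracy at least $0.6$.*

1. *If $S=0$, then $Q\theta\ge c_1\sqrt{TL}$.*
2. *If $T=1$, then $Q\theta\ge c_1\sqrt L$ or $S\ge L/200$.*

*Proof. Step 1: Removing classical memory.* Fix a bit string $u$. Given $h$, the accuracy on an $S$-qubit state $\sigma$, averaged over the batch, equals $\operatorname{Tr}[E_u(h)\sigma]$ for some $0\le E_u(h)\le I$. Put $F_u(h)=\|E_u(h)\|_\infty$. Then $\mathbb E\max_uF_u\ge0.6$.

For unit vectors $h,h'\in\mathcal V$, some rotation $O$ of $\mathcal V$ has $Oh=h'$ and $\|O-I\|=\|h-h'\|$. It maps the conditional law of the batch given $h$ to the law given $h'$. Under this coupling, each circuit changes by at most $\|h-h'\|$. Hence $F_u$ is $2Q$-Lipschitz.

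By Fact A.4, a single string $u$ has $\mathbb EF_u\ge0.58$ if $c_1$ is small. Fix this string, and use a top eigenvector $\sigma_h$ of $E_u(h)$ as the memory.

We purify the algorithm. Once the frame $(e_l)$ and the presented test vectors are fixed, each call has the form

$$\exp(K+\Theta\otimes J_h).\tag{4}$$

Here $K$ is anti-Hermitian, $\Theta$ is Hermitian on the control registers, $\|\Theta\|\le\theta$, and neither depends on $z$.

*Step 2: Part 1.* We use the adversary method [18]. Fix a frame with accuracy at least $0.58$. Let $\psi_z$ be the state of the algorithm, and let $z^t$ be $z$ with sign $t$ flipped. Define

$$\Gamma=\sum_{t\le T}\mathbb E_z\operatorname{Re}\langle\psi_z|\psi_{z^t}\rangle .$$

Initially $\Gamma=T$. At the end, the trace distance between $\psi_z$ and $\psi_{z^t}$ is at least $0.16$ on average. By concavity, $\Gamma\le T\sqrt{1-0.16^2}\le0.99\,T$.

View a call as evolution for unit time. The generators for $z$ and $z^t$ differ by $\pm2L^{-1/2}\Theta\otimes J_{e_t}$. The overlap of the two states therefore changes at rate at most

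$$2\theta L^{-1/2}\big(\|\langle e_t|\psi_z\rangle\|+\|\langle e_t|\psi_{z^t}\rangle\|\big).$$

By orthonormality, $\sum_{t\le T}\|\langle e_t|\psi_z\rangle\|\le\sqrt T$. After averaging over $z$, one call changes $\Gamma$ by at most $4\theta\sqrt{T/L}$. Hence $Q\theta\ge\sqrt{TL}/400$.

*Step 3: Part 2, simulating the calls.* By symmetry, we may present $e_j$ for a uniform $j\le L$ and ask for $z_j$. Fix a frame for which the accuracy, averaged over $z$ and $j$, is at least $0.58$.

Let $H_2$ be the binary entropy, and choose the constant $\beta\in(0,\pi/4)$ so that $H_2(\sin^2\beta)=1/200$. Introduce $L$ auxiliary qubits in the state

$$\zeta_z=\bigotimes_{l=1}^L\big(\cos\beta|0\rangle+z_l\sin\beta|1\rangle\big).$$

On qubit $l$, the operator $b_l=\cot\beta\,|0\rangle\langle1|+\tan\beta\,|1\rangle\langle0|$ satisfies $b_l\zeta_z=z_l\zeta_z$. In Eq. (4), replace $J_h$ by

$$\hat J=L^{-1/2}\sum_l\big(|e_l\rangle\langle0|\otimes b_l-|0\rangle\langle e_l|\otimes b_l^\dagger\big).$$

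This operator is anti-Hermitian and does not depend on $z$. For every unit vector $\psi$,

$$(\hat J-J_h)(\psi\otimes\zeta_z)=-L^{-1/2}\sum_l|0\rangle\langle e_l|\psi\rangle\otimes(b_l^\dagger-z_l)\zeta_z .$$

The vector $(b_l^\dagger-z_l)\zeta_z$ has norm at most $\cot\beta$. Its $l$-th factor is orthogonal to that of $\zeta_z$, and its other factors are unchanged. These vectors are thus mutually orthogonal, and the right-hand side has norm at most $L^{-1/2}\cot\beta$.

The true evolution leaves the auxiliary qubits in the state $\zeta_z$. By Duhamel's formula, the replacement changes the final state by at most $Q\theta L^{-1/2}\cot\beta$. If $Q\theta<c_1\sqrt L$, this is at most $0.02$.

*Step 4: Part 2, counting information.* We can now recover $z_j$ from $\sigma_h\otimes\zeta_z$ with average accuracy at least $0.56$, using measurements that do not depend on $z$. This is a random access code [19].

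The signs are independent, so the mutual information between $z$ and the state is at least the sum over the individual signs. By Fano's inequality and concavity, it is at least $L(1-H_2(0.56))\ge L/100$. It is also at most the entropy of the average state, which by subadditivity is at most $S+LH_2(\sin^2\beta)=S+L/200$. Hence $S\ge L/200$. ∎

### D.3 Proof of Theorem 7

*The model.* Let $L=\lfloor B^2/16\rfloor$, and let $h$ be a uniformly random real unit vector orthogonal to $|0\rangle$. Choose $\theta_0\le\pi/4$ with $\sin2\theta_0=4\sqrt L/A$, so that $\theta_0\le\pi\sqrt L/A$. The two training circuits are $\exp(\pm\theta_0J_h)$, with coefficients $\pm A/2$. Then

$$\mathcal M=2\sqrt L\,\big(|0\rangle\langle h|+|h\rangle\langle0|\big),\qquad\|\mathcal M\|_2=\sqrt{8L}\le B.$$

Since $\|\mathcal M\|_\infty=\Omega(B)$, Theorem 6 supplies the terms $\Omega(B)$ in parts 1 and 3. If $T>L$, then $A/\sqrt T=O(B)$ and we are done. So assume $T\le L$.

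*The stream.* Let $\mathcal V_1$ be the real orthogonal complement of $|0\rangle$. For batch $k$, draw $(e_t,z_t)_{t\le T}$ from the law of Eq. (3) in $\mathcal V_k$, conditioned on $h$. The test circuits are $\exp(\frac\pi4J_{e_t})$. They give $f=2\sqrt L\langle h|e_t\rangle=2z_t$, so a correct answer reveals $z_t$.

The residuals $r_t=e_t-z_th/\sqrt L$ are orthogonal to $h$. Let $\mathcal V_{k+1}$ be their orthogonal complement in $\mathcal V_k$. Condition on all residuals and signs before batch $k$. By rotation invariance, $h$ is then uniform on the unit sphere of $\mathcal V_k$, whose dimension is at least $2^n-1-R\ge2^{n-1}$.

Every earlier test circuit equals

$$\exp\Big(\frac\pi4J_{r_t}+\frac{\pi z_t}{4\sqrt L}J_h\Big),$$

and so is a background circuit. Since $A\le B^2=O(L)$, the training circuits and all earlier test circuits fit Lemma D.1 with $\theta=O(\sqrt L/A)$.

*Parts 1 and 2.* If the algorithm makes $q$ calls per prediction, some batch has expected cost at most $qT$. Stop that batch after $Q=20qT$ calls, and fix earlier residuals and signs for which the accuracy is still at least $0.6$.

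If $Q>B^3\ge A\sqrt T$, both claims hold. Otherwise $Q^2C\le c_1d$, and Lemma D.1 applies. For $S=0$ it gives $Q=\Omega(A\sqrt T)$. For $T=1$ and $S\le cB^2<L/200$ it gives $Q=\Omega(A)$.

*Part 3.* Draw the first input of each batch as in the case $T=1$, and give the other inputs the identity circuit. Choose a batch of below-average cost, and guess at random whenever its circuit exceeds 20 times that cost.

The remaining circuits make $O((nq+g)T)$ calls and touch $O((nq+g)T)$ memory qubits. The set of touched qubits is determined by the classical memory, so Lemma D.1(2) applies to their reduced state. It gives $(nq+g)T=\Omega(\min\{A,L\})=\Omega(A)$. ∎

**Remark (Learners).** This stream has margin $2/\|\mathcal M\|_2=(2L)^{-1/2}$, and we conditioned on all past labels. Taking $A=B^2$ and applying Lemma D.1(2) to every example proves the statement about learners in Section 3.4.

### D.4 Proof of Theorem 8

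Take Haar-random real orthonormal vectors $\phi_1,\dots,\phi_N\perp|0\rangle$, with training circuits $\exp(\frac\pi2J_{\phi_i})$. Set $\alpha_i=2$ for half of the indices and $\alpha_i=-2$ for the rest. Then $\|\alpha\|_1=2N$ and $\|\mathcal M\|_\infty=2$. Each test input has the same circuit as a hidden, uniformly random training input $x_j$, so its value is $\alpha_j$.

Choose a prediction of below-average cost and stop it after $Q$ calls as before. We may assume $Q\le N$. Fix the hidden indices of earlier test inputs so that the accuracy remains at least $0.6$. Calls at those inputs are then calls at known training inputs.

For each value of the classical memory, the success probability is an $O(Q)$-Lipschitz function of the rotation that defines the frame. By Fact A.4, a single value achieves accuracy at least $0.58$.

Now generate the same distribution differently. Draw a frame $\psi_0,\dots,\psi_N$, and set $\phi_j=\psi_0$ and $\phi_i=\psi_i$ for $i\ne j$. For a fixed frame, the test circuit does not depend on $j$. The training circuits differ from the reference family $\exp(\frac\pi2J_{\psi_i})$ only at index $j$.

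With the reference family, the accuracy is $1/2$. With single-input calls, the two runs agree until index $j$ is called, which has probability at most $Q/N$. Hence $Q\ge0.08N$. With the training-set oracle, the hybrid argument [17] bounds the average distance between the final states by $2Q/\sqrt N$. Hence $Q\ge0.04\sqrt N$. ∎
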